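\documentclass[12pt]{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\inter}{int}
\newcommand{\eps}{\varepsilon}

\title[Differential game on a plane set with holes]{Differential game of many pursuers with coordinate-wise integral constraints on a plane set with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a simple motion game of $m$ pursuers and one evader in which each coordinate of each control has its own integral constraint. The players move on a compact plane region with $h$ holes, whose boundary is rectifiable and piecewise monotone in height. We ask when the resources for the first coordinate guarantee capture from every position, whatever the positive resources for the second coordinate are. A larger total first resource always gives this guarantee if and only if $h=0$. In general, the least number of pursuers for which such a guarantee is possible equals a search number of the Reeb graph of the region. In the worst case it is of order $\sqrt h$. On convex sets with at most $h$ convex holes, the worst-case ratio of the total first resource that the pursuers need to that of the evader is infinite for $m\le\sqrt h$, tends to $2$ for $\sqrt h\ll m\le h/2$, and tends to $1$ for $m\gg h$.
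\end{abstract}
\maketitle

\section{Introduction}

Pursuit problems are a classical part of the theory of differential games; see the books of Isaacs \cite{isa} and Petrosyan \cite{pet}. Under integral constraints every player has a finite stock of energy, and the basic question is how much energy the pursuers need.

Ibragimov and Satimov \cite{is} treat $m$ pursuers and $k$ evaders with simple motions on a closed convex subset of $\mathbb R^n$. They show that all evaders can be caught if the resources satisfy
$$\rho_1^2+\dots+\rho_m^2>\sigma_1^2+\dots+\sigma_k^2 .$$
The pursuers take turns in wearing the evaders down.

Alias et al.\ \cite{aifsm} (see also \cite{fis}) constrain each coordinate separately:
$$\int_0^\infty u_{ij}^2\,dt\le\rho_{ij}^2,\qquad \int_0^\infty v_j^2\,dt\le\sigma_j^2,\qquad j=1,2.$$
By their theorem, on a compact convex set in the plane the single inequality
\begin{equation}\label{sum}
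\rho_{11}^2+\dots+\rho_{m1}^2>\sigma_1^2
\end{equation}
ensures capture, however weak the pursuers are in the second coordinate. A pursuer copies the horizontal motion of the evader and meanwhile advances slowly in the vertical direction. For the same constraints in the whole plane, Ibragimov and Salleh \cite{isal} give a sufficient condition of evasion.

Sets with holes have been studied mainly under bounds on speed. In the turn-based game with equal speeds, three pursuers suffice for any number of holes. This was proved by Bhadauria et al.\ \cite{bkis} for polygons and by Beveridge and Cai \cite{bc} for piecewise analytic domains. Guibas et al.\ \cite{gllm} show that on the order of $\sqrt h$ pursuers may be needed to find a hidden, arbitrarily fast evader among $h$ holes.

In this paper we ask what an advantage in one coordinate is worth on a set that is not convex. For the regions defined in Section 2, condition \eqref{sum} remains sufficient exactly when there are no holes. When there are holes, no amount of horizontal energy makes up for having too few pursuers, and we find the exact number needed. For a team much larger than this number, \eqref{sum} is sufficient again up to a factor close to $2$, provided the resource is shared equally. The factor $2$ cannot be lowered in general.

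Our strategies build on the copying and the turn-taking of \cite{aifsm,is}; a related ``rook strategy'' appears in \cite{berry}. We also use graph searching \cite{mpt,st}, trapezoidal maps \cite{berg}, evasive manoeuvres on decreasing scales in the manner of Chernous'ko \cite{che}, and delayed information as in \cite{isal}.

\section{Statement of the problem}

The pursuers $x_i$ and the evader $y$ move in $\mathbb R^2$ by the equations
\begin{equation}\label{dyn}
\dot x_i=u_i,\quad i=1,\dots,m,\qquad \dot y=v,
\end{equation}
and must stay in a set $N$. We write points as $(\xi,\eta)$ and call $\xi$ the abscissa and $\eta$ the height.

\begin{definition}
A \emph{region} is a closed Jordan domain from which $h\ge0$ disjoint open Jordan subdomains, the \emph{holes}, have been removed. We require that the $h+1$ boundary curves be disjoint and rectifiable. We also require that they consist of finitely many arcs, on each of which the height is constant or strictly monotone.
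\end{definition}

Throughout, $N$ is a region. Examples are compact convex sets with interior points, such sets with convex holes, and polygons with holes. For a polygon we take the sides as the arcs.

\begin{definition}
Measurable controls $u_i=(u_{i1},u_{i2})$ and $v=(v_1,v_2)$ are \emph{admissible} if they keep the players in $N$ and
\begin{equation}\label{con}
\int_0^\infty u_{ij}^2\,dt\le\rho_{ij}^2,\qquad \int_0^\infty v_j^2\,dt\le\sigma_j^2,\qquad j=1,2 .
\end{equation}
Here $\rho_{ij},\sigma_j>0$. The bounds with $j=1$ and $j=2$ are the \emph{first} and \emph{second resources}.
\end{definition}

We number the pursuers so that $\rho_{11}\ge\dots\ge\rho_{m1}$, and put
$$R_k=\rho_{k1}^2+\dots+\rho_{m1}^2,\qquad R_k=0\ \text{ for } k>m .$$

\begin{definition}
A \emph{strategy of the pursuers} is a map from admissible $v$ to admissible $(u_1,\dots,u_m)$ that is nonanticipating: controls that agree a.e.\ on $[0,t]$ have images that agree a.e.\ on $[0,t]$. \emph{Pursuit can be completed} from an initial position if there are a strategy and a time $T$ such that, for every admissible $v$, we have $x_i(t)=y(t)$ for some $i$ and some $t\le T$.
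\end{definition}

\begin{definition}
The first resources are \emph{decisive} on $N$ if pursuit can be completed from every initial position for all positive second resources.
\end{definition}

A \emph{chord} is a connected component of the intersection of $N$ with a horizontal line. It may be a point. Let $w=w(N)$ be the largest number of chords on one line.

The \emph{levels} are the heights of the ends of the boundary arcs, together with one more height between any two consecutive ones. The part of $N$ strictly between consecutive levels has finitely many components, called \emph{cells}. Each has the form $\{a(\eta)\le\xi\le b(\eta)\}$, and its closure has a lower and an upper \emph{base}. Let $G$ be the graph whose vertices are the chords at levels and whose edges are the cells, a cell joining the two chords that contain its bases. This finite simple connected graph is the Reeb graph of the height function. We give its edges length $1$. There is a continuous surjection $\pi:N\to G$ whose fibres are the chords and which is affine in the height on each cell.

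\begin{definition}\label{search}
In the \emph{search game}, $k\geq1$ tokens stand on vertices of $G$, not necessarily distinct, and a visible fugitive stands on a vertex without a token. In one move the searcher names a token, at $s$ say, and an edge $e=ss'$. Let $Y$ be the set of vertices holding the other tokens. The token slides to $s'$. The fugitive must run along a path of $G-Y-e$, possibly of length zero, to a vertex other than $s'$, and is caught if he cannot. The \emph{search number} $\kappa=\kappa(N)$ is the least $k$ for which he can be caught from every position.
\end{definition}

This is a form of the mixed search against a visible fugitive studied in \cite{mpt}. The game has finitely many positions. Hence $\kappa$ tokens win in a bounded number of moves, and against fewer tokens the fugitive has a position from which he survives forever.

\begin{problem}
How many pursuers, and how much first resource, are needed for the first resources to be decisive in the game \eqref{dyn}--\eqref{con}?
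\end{problem}

\section{Main result}

The first theorem shows that the number of pursuers needed is exactly $\kappa$.

\begin{theorem}\label{number}
Let $N$ be a region.

{\rm(a)} If $m\ge\kappa$ and $\rho_{\kappa1}>\sigma_1$, then the first resources are decisive.

{\rm(b)} If $R_\kappa<\sigma_1^2$, in particular if $m<\kappa$, then they are not decisive. More precisely, for every $\sigma_2>0$ and all sufficiently small $\rho_{12},\dots,\rho_{m2}$ there is an initial position from which pursuit cannot be completed.
\end{theorem}

The second theorem concerns pursuers who must pool their resources.

\begin{theorem}\label{energy}
{\rm(a)} The first resources are decisive on a region $N$ if $R_w>\sigma_1^2$.

{\rm(b)} They are also decisive if, for some integer $p\ge2$,
$$R_{48p\kappa}>\frac{2p}{p-1}\,\sigma_1^2 .$$

{\rm(c)} For every $m$ there is a rectangle with $2m$ rectangular holes and with $\kappa\le3$ on which the first resources of $m$ pursuers are never decisive if $R_1<2\sigma_1^2$.
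\end{theorem}

Let $E(h,m)$ be the infimum of $R_1/\sigma_1^2$ over all first resources, for $m$ pursuers, that are decisive on every convex set with at most $h$ convex holes. The infimum of the empty set is $\infty$.

\begin{corollary}\label{cor}
{\rm(a)} For each $m$, inequality \eqref{sum} implies that the first resources are decisive on a region $N$ if and only if $N$ has no holes.

{\rm(b)} The largest search number of a region with at most $h$ holes lies between $\sqrt h$ and $6\sqrt h+8$.

{\rm(c)} We have
\begin{align*}
&E(h,m)=\infty &&\text{if } m\le\sqrt h,\\
&E(h,m)\to2 &&\text{if } m/\sqrt h\to\infty \text{ and } m\le h/2,\\
&1\le E(h,m)\le m/(m-h) &&\text{if } m>h .
\end{align*}
\end{corollary}

We first construct the strategies of the pursuers, then those of the evader, and then deduce the corollary. We write $\med(a,b,c)$ for the middle one of three numbers. We often use the fact that two absolutely continuous functions have equal derivatives a.e.\ on the set where they are equal.

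Identify a segment $[a,b]\times\{\eta\}\subset N$, possibly a point, with $(a,b,\eta)\in\mathbb R^3$. To move \emph{slowly} means to follow a rectifiable path at a small speed $\gamma$. Any two points of $N$ are joined in $N$ by a path of bounded length, made of chords and boundary arcs. So each slow operation below lasts $O(1/\gamma)$.

We represent a token by a segment that covers its chord. In a \emph{slide} along $e=ss'$, this segment slowly shrinks to the base of the cell $e$ on $s$, runs through the horizontal sections of $e$ to the other base, and grows to the chord $s'$. In a \emph{sweep}, $\kappa$ segments start at one point of a level chord and slowly grow together to this chord. Then they make slides, one at a time, with arbitrary pauses. Let $X(t)$ be their union.

\begin{lemma}\label{sweep}
The slides can be chosen, each at the beginning of the preceding pause, so that $y(t)\in X(t)$ occurs within a number of slides that depends only on $N$.
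\end{lemma}

\begin{proof}
Between slides, consider the component of $N\setminus X$ that contains the evader. If it contains no level chord, it is a cell with tokens at both ends, and a slide across this cell meets the evader. Otherwise we place the fugitive at a level chord $z$ of the component and make the slide $e=ss'$ prescribed by a winning strategy of the searcher. Suppose the evader is not met and his new component contains a level chord $z'$. Then $z'\ne s'$, and it suffices to join $z$ to $z'$ in $G-Y-e$.

Let $F$ be the set of pairs $(t,P)$ with $t$ in the time interval of the slide and $P\in N\setminus X(t)$. Extending the trajectory of the evader at both ends, we get a path in $F$ from a point of $z$ to a point of $z'$. Define $\Phi(t,P)=\pi(P)$ if $P$ is not in the cell $e$. If $P$ is in the cell, let $\Phi(t,P)$ be $s$ or $s'$ according as $P$ is behind or ahead of the moving segment. That segment always contains the whole section of the closed cell at its height, so $\Phi$ is continuous on $F$.

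If $s\in Y$, the pairs with $P$ in the cell and behind the segment form an open and closed subset of $F$. Our path starts outside this subset, so it never enters it. The same holds for the part ahead of the segment if $s'\in Y$. Hence $\Phi$ maps the path to a path from $z$ to $z'$ that avoids $Y$ and the interior of $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{number}(a)]
The pursuers $1,\dots,\kappa$ go slowly to the starting point of a sweep without pauses. Afterwards pursuer $i$ stays at the point of the $i$-th segment $[a_i,b_i]\times\{\eta_i\}$ nearest to the evader:
\begin{equation}\label{guard}
x_i=(\med(a_i,y_1,b_i),\ \eta_i).
\end{equation}
If the evader lies on this segment, then $x_i=y$. So capture takes time $O(1/\gamma)$ by Lemma \ref{sweep}, and then all pursuers stop. Almost everywhere,
\begin{equation}\label{cost}
u_{i1}^2\le\gamma^2+v_1^2\,\mathbf 1_{\{a_i<y_1<b_i\}},\qquad u_{i2}^2\le\gamma^2 .
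\end{equation}
The two integrals in \eqref{con} are therefore at most $\sigma_1^2+O(\gamma)$ and $O(\gamma)$. These are admissible for small $\gamma$.
\end{proof}

In \eqref{guard}, all $\kappa$ pursuers may have to copy the evader at once. To pool resources we must control their total expenditure. We say that $N$ has an \emph{$(n,\mu)$-scheme} if for every $\eps>0$ there is $T$ with the following property. From any initial position, $n$ pursuers moving in $N$ by a nonanticipating rule can catch any evader at a time $t^*\le T$, in such a way that for all $t\le t^*$
$$\sum_i\int_0^t u_{i1}^2\le(\mu+\eps)\int_0^t v_1^2+\eps,\qquad \sum_i\int_0^t u_{i2}^2\le\eps .$$

\begin{lemma}\label{pool}
If $N$ has an $(n,\mu)$-scheme and $R_n>\mu\sigma_1^2$, then the first resources are decisive.
\end{lemma}

\begin{proof}
Put $\theta=R_n-\mu\sigma_1^2$, $\lambda=\theta/(4m(\mu+1))$ and $\nu=\sigma_1^2/\lambda+1$. Choose $\eps\le1$ with
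$$\eps(\sigma_1^2+\nu)\le\theta/(4m),\qquad \eps\nu\le\min_i\rho_{i2}^2 .$$
The pursuit proceeds in rounds. In each round, the $n$ pursuers with the largest remaining first resources start the scheme afresh, and the others rest. The round ends at capture, or as soon as the evader has spent $\lambda$ of his first resource in it. Thus capture occurs within $\nu$ rounds, each of length at most $T$, and the second resources suffice.

Before any round, the pursuers have spent in total at most $(\mu+\eps)\sigma_1^2+\nu\eps\le R_n-\theta/2$ in the first coordinate. Any $m-n+1$ of them began with at least $R_n$, so together they retain at least $\theta/2$. Hence each of the $n$ chosen pursuers has at least $\theta/(2m)$. This covers the cost of the round, which is at most $(\mu+1)\lambda+\eps\le\theta/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{energy}(a)]
We construct a $(w,1)$-scheme by raising a horizontal line through $N$. We use $w$ slowly moving segments. Spare segments are points and can travel freely in $N$. Initially all are spare. Between consecutive levels, one segment runs through the sections of each cell, and all of these are at the same height.

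At a level we take two steps. First, the segments arriving from below grow, without overlapping, until they fill the chords that contain them. On each such chord the dividing points move to one end, so that one segment covers the chord and the others become spare. Spare segments then go to the uncovered chords at this level and grow over them. Second, we perform in reverse the corresponding operation for the cells above the level. By the definition of $w$ there are enough segments.

The bases of the cells below stay covered during the first step, and those of the cells above during the second. Between the steps, and also between levels, the whole section of $N$ is covered. By induction from the lowest level, an evader who has not been met is strictly above the line after each first step. This is impossible at the highest level.

Place the pursuers by \eqref{guard}. The intervals $(a_i,b_i)$ are disjoint at all times, so \eqref{cost} gives $\sum_i u_{i1}^2\le v_1^2+w\gamma^2$. The process lasts $O(1/\gamma)$. For small $\gamma$ this is the required scheme, and Lemma \ref{pool} applies.
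\end{proof}

\begin{proof}[Proof of Theorem \ref{energy}(b)]
By Lemma \ref{pool} it suffices to construct a $(48p\kappa,\,2p/(p-1))$-scheme. We use the sweep of Lemma \ref{sweep}, but let only the pursuers immediately above and below the evader react to him.

\emph{Step 1. Tilings.}
Fix a rectangle $Q$ with sides parallel to the axes and $N\subset\inter Q$. A \emph{box} is a set $B=[\alpha,\beta]\times[\eta^-,\eta^+]\subset Q$, possibly degenerate. Its \emph{lids} are its two horizontal sides. A \emph{tiling} is a finite family of boxes that cover $Q$ and have disjoint interiors. Each lid not on the top or bottom of $Q$ is assigned a segment of the sweep at the same height, its \emph{host}, and is \emph{supported} if it lies in its host. We require the following.
\begin{itemize}
\item[(T1)] Every lid of positive length is supported or lies on $\partial Q$.
\item[(T2)] A point of $X$ lying in a box $B$ is an inner point of a lid of $B$, or an end of a supported lid of some box.
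\end{itemize}

Consider a slide, and let $X^0$ be the union of the chords of the resting tokens. From each end of each of these chords, draw vertical segments up and down until they meet $X^0$ or $\partial Q$. This cuts $Q$ into rectangles whose lids lie in $X^0\cup\partial Q$ (the trapezoidal map, see \cite[Ch.~6]{berg}). Add each one-point chord of $X^0$ as a degenerate box. Every rectangle but the leftmost has an end of a chord on its left side. A left end serves in this way for two rectangles, and a right end or a one-point chord serves for one. So there are at most $3(\kappa-1)+1\le 3\kappa$ boxes. They satisfy (T1) and (T2) for $X^0$, since a point of $X^0$ that is in a rectangle but not on a lid is an end of its chord.

Let $S=[a,b]\times\{\eta\}$ be the moving segment. For every box whose range of heights contains that of the cell being crossed, put $a'=\med(\alpha,a,\beta)$ and $b'=\med(\alpha,b,\beta)$. Cut this box into
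\begin{gather*}
[\alpha,a']\times[\eta^-,\eta^+],\qquad [b',\beta]\times[\eta^-,\eta^+],\\
[a',b']\times[\eta^-,\eta],\qquad [a',b']\times[\eta,\eta^+].
\end{gather*}
The two new lids $[a',b']\times\{\eta\}$ have host $S$, and the others inherit their hosts. We obtain at most $12\kappa$ boxes whose sides move at speed at most $\gamma$. Condition (T1) holds because $a'<b'$ implies $[a',b']\subset[a,b]$.

Condition (T2) persists for points of $X^0$. Indeed, ends of supported lids remain such ends. An inner point of a supported lid either has abscissa $a'$ or $b'$ and becomes such an end, or is an inner point of a lid of each part containing it. Now let $P\in S\setminus X^0$ lie in an original box. Then $P$ is not on a lid, so $\eta^-<\eta<\eta^+$. Since each of $\eta^\pm$ is a level or the height of a side of $Q$, this box is cut. Its new lids are supported and contain $P$. Either $P$ is an end of them, or it is an inner point of them and lies in neither of the two outer parts. This proves (T2). The initial growth of the sweep is treated in the same way, by cutting the single box $Q$.

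During a pause we must pass from the last tiling of one motion to the first tiling of the next. Both are tilings for the same set $X$. Move a line $\xi=\xi_0$ slowly across $Q$ from left to right. Intersect the old boxes with $\{\xi\ge\xi_0\}$ and the new ones with $\{\xi\le\xi_0\}$. The nonempty intersections form a tiling. For (T2), note that truncation keeps those ends of supported lids that lie in the half-plane retained, and can only turn an inner point there into an end.

\emph{Step 2. Motion of the pursuers.}
Give a team of $p$ pursuers to each lid that has a host. Two tilings need at most $48\kappa$ teams. For $l=1,\dots,p$, let $f_l$ be the continuous $1$-periodic function that equals $\varphi$ for $\varphi\in[(l-1)/p,\,l/p]$ and has slope $-1/(p-1)$ on the rest of the period. Then $f_1(0)=0$, $f_p(0)=1$, and the right derivatives satisfy
\begin{equation}\label{slopes}
\sum_{l=1}^p f_l'(\varphi)^2=1+\frac{p-1}{(p-1)^2}=\frac p{p-1}.
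\end{equation}
For a lid of $B=[\alpha,\beta]\times[\eta^-,\eta^+]$ put
\begin{equation}\label{team}
\xi_l=\alpha+(\beta-\alpha)f_l(\varphi),\qquad
\varphi=\begin{cases}\dfrac{y_1-\alpha}{\beta-\alpha},& y\in\inter B,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Member $l$ of the team stands at the point of the host whose abscissa is nearest to $\xi_l$.

At the outset all pursuers go slowly to the starting point of the sweep. In a pause, before the vertical line starts, idle pursuers go slowly to the positions that the new teams will have when their boxes become nonempty, and wait there. A team whose box has disappeared becomes idle.

Let $\xi_l^0$ be the value of $\xi_l$ at $\varphi=0$. Since $f_l$ is $1$-Lipschitz and $f_l(0)=f_l(1)$,
\begin{equation}\label{rest}
|\xi_l-\xi_l^0|\le\min(|y_1-\alpha|,\,|y_1-\beta|).
\end{equation}
Let $t^*=O(1/\gamma)$ be the first time at which $y\in X$. By (T1), before $t^*$ the evader can enter or leave $\inter B$ only when $y_1\in\{\alpha,\beta\}$. So $\xi_l-\xi_l^0$ is continuous. It vanishes outside the open set of times when $y\in\inter B$, and on that set $\dot\xi_l=f_l'(\varphi)v_1+O(\gamma)$ a.e. Hence the trajectories are absolutely continuous and extend continuously to $t^*$.

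The evader is in the interior of at most one box, and a box has at most two teams. By \eqref{slopes}, for every $\eps>0$,
$$\sum_i u_{i1}^2\le\Big(\frac{2p}{p-1}+\eps\Big)v_1^2+C_\eps\gamma^2,\qquad \sum_i u_{i2}^2\le48p\kappa\gamma^2,$$
where $C_\eps$ does not depend on $\gamma$. For small $\gamma$, integration gives the bounds required of a scheme.

\emph{Step 3. Capture.}
If $t^*$ is the starting time of the sweep, all pursuers are at $y(t^*)$. Otherwise choose a box $B$ that contains $y(t_j)$ for a sequence $t_j\uparrow t^*$, and apply (T2) to $y(t^*)\in B$.

If $y(t^*)$ is an end of a supported lid, then by \eqref{rest} member $1$ or member $p$ of its team is there. If $y(t^*)$ is an inner point of a lid of $B$, then $\alpha<y_1<\beta$ at $t_j$ for large $j$, and so $y(t_j)\in\inter B$ by (T1). At each of these times, some member of the team of this lid has $f_l(\varphi)=\varphi$ and hence abscissa $y_1(t_j)$. In the limit, a member of the team is at $y(t^*)$.
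\end{proof}

We now turn to evasion.

\begin{lemma}\label{delay}
Fix an initial position. Suppose a nonanticipating rule assigns to all admissible controls of the pursuers an admissible trajectory $y$ with $|y(t)-x_i(t)|\ge\delta$ for all $i$ and $t$, where $\delta>0$ is fixed. Then pursuit cannot be completed.
\end{lemma}

\begin{proof}
Choose $t_0>0$ with $t_0(\rho_{i1}^2+\rho_{i2}^2)<\delta^2$ for all $i$, and let the evader follow $y(\max(t-t_0,0))$. This motion is admissible. Together with any strategy of the pursuers, it determines a play successively on the intervals $[nt_0,(n+1)t_0]$. By the Cauchy--Schwarz inequality a pursuer travels less than $\delta$ in time $t_0$, so there is no capture.
\end{proof}

The next lemma steers a curve around one pursuer, with an arbitrarily small transfer of cost between the coordinates.

\begin{lemma}\label{dodge}
Let $r>0$ and $0<\eps\le1$. There is a nonanticipating rule that turns locally absolutely continuous plane curves $g$ and $x$ into such a curve $\tilde g$ with
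\begin{gather*}
|\tilde g-g|\le2r,\qquad |\tilde g-x|\ge\eps r/10,\\
|\dot{\tilde g}_j|\le\max(|\dot g_j|,|\dot x_j|)+\eps|\dot g-\dot x|\quad\text{a.e.},\qquad j=1,2.
\end{gather*}
\end{lemma}

\begin{proof}
Put $z=g-x$. We define a unit vector $\omega(t)$ with two modes. In the first mode $\omega$ is constant, and this mode ends when $|z|$ rises to $r/2$. In the second mode $\omega$ is $z/|z|$ rotated through an angle $\vartheta$, and this mode ends when $|z|$ falls to $r/3$. On entering the second mode, choose $\vartheta\in(-\pi,\pi]$ so that $\omega$ is continuous. Then let $|\vartheta|$ decrease at the rate $2\pi|\dot z|/r$ until it is zero. Start in the second mode with $\vartheta=0$ if $|z(0)|\ge r/2$, and otherwise in the first mode with $\omega=(1,0)$.

There are finitely many switches in bounded time, and $|\dot\omega|\le(3+2\pi)|\dot z|/r\le10|\dot z|/r$. The angle is zero once $z$ has travelled a distance $r/2$ in the second mode. Hence $\omega=z/|z|$ whenever $|z|\ge r$.

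Put $D_j=z_j-\med(-r,z_j,r)$, $D=(D_1,D_2)$ and
$$\tilde g=x+D+\frac{\eps r}{10}\,\omega .$$
Then $|\tilde g-g|\le\sqrt2\,r+r/10\le2r$. We have $D=0$ if $|z|\le r$, and $\langle D,\omega\rangle\ge0$ otherwise, which gives the second inequality. The derivative of $x_j+D_j$ is a.e.\ either $\dot x_j$ or $\dot g_j$, which gives the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{number}(b)]
Let $k=\min(m,\kappa-1)$. We first construct a nonanticipating curve $g$ that stays in a fixed compact subset of $\inter N$ and satisfies
\begin{equation}\label{guide}
|g-x_i|\ge\delta_0\quad(i\le k),\qquad \int_0^\infty|\dot g|^2\,dt\le C\sum_{i\le k}\rho_{i2}^2 ,
\end{equation}
where $\delta_0>0$ and $C$ depend only on $N$. If $k=0$, a constant curve will do. Let $k\ge1$.

For each vertex $s$ choose $P_s\in\inter N$ with $\pi(P_s)$ at distance less than $0.1$ from $s$. The preimage of the open $0.1$-neighbourhood of an edge $ss'$ is open in $N$. It is connected, since $\pi$ is a closed map with connected fibres. It stays connected when $\partial N$ is removed, since $N$ is a surface with boundary. So it contains a broken line from $P_s$ to $P_{s'}$ lying in $\inter N$. Fix one such line for each edge, and let $L$ be their total length.

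Take a position of the search game with $k$ tokens from which the fugitive survives forever. Start each pursuer $i\le k$ on the chord of token $i$, and start $g$ at the point $P_s$ of the fugitive's vertex. The other pursuers start anywhere. Let $\Delta$ be the least gap between levels, and put
$$\tau(t)=\frac{10k}{\Delta}\int_0^t\sum_{i\le k}|u_{i2}| .$$
While $\tau$ grows by $1$, each $\pi(x_i)$, $i\le k$, moves a distance at most $1/(10k)$.

Turn $n$ begins when $\tau$ first equals $n$. At that moment we examine the pursuer $i\le k$ with $i\equiv n\pmod k$. Let his token be at $s$. If $\pi(x_i)$ is within $1/2$ of $s$, then $g$ rests during this turn. Otherwise we slide the token along the edge $e=ss'$ containing $\pi(x_i)$, and the fugitive answers with a simple path in $G-Y-e$. During the turn, $g$ follows the corresponding broken lines at speed $L\dot\tau$ and then waits.

By induction, $\pi(x_i)$ is within $1/2$ of token $i$ just after each examination, and within $0.6$ of it at all times. So the slide is well defined, and throughout its turn $\pi(x_i)$ stays in $e$ at distance at least $0.3$ from both ends. The other pursuers with index at most $k$ project to within $0.6$ of $Y$. Thus all $k$ projections are at distance at least $0.3$ from the fugitive's path, or from his vertex if there is no slide. They are therefore at distance at least $0.2$ from $\pi(g)$. Uniform continuity of $\pi$ and the bound $|\dot g|\le L\dot\tau$ give \eqref{guide}.

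Now fix $\eps\le1/(4m)$. Apply Lemma \ref{dodge} successively with $x=x_{k+1},\dots,x_m$, each time to the curve last obtained, using radii with $r_{i+1}=\eps r_i/100$. Call the final curve $y$. Its starting point depends only on the initial data, and we take it as the initial position of the evader. The corrections made after the one for $x_i$ add up to less than $\eps r_i/20$. So, if $r_{k+1}$ is small enough, $y$ stays in $N$ and keeps a fixed positive distance from all pursuers.

Put $M=|\dot g|+\sum_i|u_i|$. By induction, the coordinates of each intermediate curve have speeds at most $2M$, and each application of the lemma adds an error of at most $\eps(2\sqrt2+1)M\le4\eps M$. Therefore
$$|v_j|\le\max(|\dot g_j|,|u_{k+1,j}|,\dots,|u_{mj}|)+4m\eps M,$$
and so
$$\|v_j\|_{L^2}\le\Big(C\sum_{i\le k}\rho_{i2}^2+\sum_{i>k}\rho_{ij}^2\Big)^{1/2}+4m\eps\|M\|_{L^2}.$$
Here $\sum_{i>k}\rho_{i1}^2=R_\kappa<\sigma_1^2$. If the $\rho_{i2}$ are small, the first term is less than $\sigma_j$ for both $j$. The norm of $M$ is bounded in terms of $N$ and the resources, so $v$ is admissible for small $\eps$. Lemma \ref{delay} finishes the proof.
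\end{proof}

To estimate $\kappa$ we use the treewidth $\tw(G)$. It does not increase on taking minors, and it equals $q$ for the $q\times q$ grid, $q\ge2$. We need two further results. By \cite{st}, $k$ cops who are placed on and lifted from vertices can catch a visible robber, who runs along cop-free paths, if and only if $k\ge\tw(G)+1$. By \cite{rst}, a planar graph with no $q\times q$ grid minor has treewidth at most $6q-5$.

\begin{lemma}\label{width}
We have $\tw(G)\le\kappa\le\tw(G)+1\le6\sqrt h+8$. Moreover, $\kappa=1$ if and only if $h=0$.
\end{lemma}

\begin{proof}
With one spare cop, a slide is imitated by placing a cop at $s'$ and then lifting the one at $s$. Meanwhile the robber runs only in $G-Y-e$. So $\kappa+1$ cops win, and $\tw(G)\le\kappa$.

Conversely, let $\tw(G)+1$ tokens occupy a bag of an optimal tree decomposition. Take the adjacent bag on the side of the fugitive. Keep tokens on the common vertices, and slide the others to the rest of that bag. The common vertices confine the fugitive to his branch of the tree, so repetition catches him.

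The level chords and the middle lines of the cells form a plane graph, and contracting the chords gives $G$. So $G$ is planar. Each level chord contributes $1$ to the Euler characteristic $1-h$ of $N$. Each cell, being an open disc with two open arcs, contributes $-1$. So $G$ has cycle rank $h$. The $q\times q$ grid has cycle rank $(q-1)^2$, and hence is not a minor of $G$ for $q=\lfloor\sqrt h\rfloor+2$. This gives $\tw(G)\le6\sqrt h+7$.

On a tree, one token wins by sliding towards the fugitive. If $G$ has a cycle, the fugitive can stay on it against one token, since a cycle remains connected when an edge is removed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{energy}(c)]
Put $H=2m+2$, $\ell_c=H-2c$ and $\psi(\eta)=\big||\eta|-H\big|$. Let $N$ be the rectangle $[0,2m+1]\times[-2H,2H]$ with the sets
$$\{2c-1<\xi<2c,\ \psi(\eta)<\ell_c\},\qquad c=1,\dots,m,$$
removed. The holes form two rows, centred at the heights $\pm H$, and get shorter from left to right. Each row contributes to $G$ a subdivided ladder with its last rung doubled. The remaining edges are bridges. Thus $\tw(G)=2$ and $\kappa\le3$.

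For $c=0,\dots,m$, the \emph{column} $[2c,2c+1]\times[-2H,2H]$ lies in $N$, and so does
$$K_c=\{2c\le\xi\le2c+1,\ \psi\le\ell_c-1\}\cup\{2c\le\xi\le2m+1,\ \psi=\ell_c-1\}.$$
In each row, $K_c$ is a piece of the column with two horizontal \emph{arms} pointing to the right.

Let $d(P,P')$ be the infimum of the variation of the height along paths in $N$ from $P$ to $P'$. This is a continuous pseudometric, so $d(P,P')\ge1/4$ implies $|P-P'|\ge\delta_0$ for some $\delta_0>0$. Let $c<c'$. A path from $K_{c'}$ with variation less than $1$ stays in $\{\psi<\ell_{c'}\}$. It cannot cross the holes with index $c'$, so it also stays in $\{\xi\ge2c'\}$, and hence it misses $K_c$. Thus $d(K_c,K_{c'})\ge1$. Consequently, at any time one of the $m+1$ sets $K_c$ is at $d$-distance at least $1/2$ from all $m$ pursuers. We call such a set \emph{free}.

Fix $\eps\in(0,1)$ and introduce a new time $\tau$ by $\tau(0)=0$ and
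$$\dot\tau=\Big(\frac1{2-\eps}\sum_iu_{i1}^2+(24H)^2\sum_iu_{i2}^2+\frac{\eps}{(1+t)^2}\Big)^{1/2}.$$
It increases strictly to infinity. With primes denoting derivatives in $\tau$, we have a.e.
\begin{equation}\label{speeds}
\sum_i(x_{i1}')^2\le2-\eps,\qquad |x_{i2}'|\le\frac1{24H}.
\end{equation}
From now on, times and speeds refer to $\tau$. Put $\delta=\min(\delta_0,\eps/(8m))$ and $V=8H/\delta$.

The evader uses the following \emph{fork}. He walks across a column from left to right at unit speed. Pursuer $i$ is \emph{aligned} if $z_i=x_{i1}-y_1$ satisfies $|z_i|<\delta$. We claim that at some moment of the walk at most one pursuer is aligned. Let $\chi_i$ be the indicator of alignment. Then $\int\chi_iz_i'\ge-2\delta$, because the integrand is the derivative of $\med(-\delta,z_i,\delta)$. Also $(x_{i1}')^2=(1+z_i')^2\ge\chi_i(1+2z_i')$. If $\sum_i\chi_i\ge2$ throughout the walk, which lasts one unit of time, then
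$$2-\eps\ge\int\sum_i(x_{i1}')^2\ge2-4m\delta\ge2-\eps/2 ,$$
a contradiction.

The moments in the claim form a closed set. At the first of them the evader dashes vertically at speed $V$, for a distance at most $2H$. He goes down if there is an aligned pursuer higher than he is, and up otherwise. Suppose he starts the dash at distance at least $\delta_0$ from all pursuers. Then at that moment they are all at distance at least $\delta$ from the whole segment of the dash. The dash lasts at most $\delta/4$ and their speeds are less than $2$, so he keeps a distance $\delta/2$ from them.

The play consists of stages of length $3H$. The evader starts at $(2c,H)$, where $K_c$ is free. Suppose he begins a stage at $(2c,H)$; the case $(2c,-H)$ is symmetric. He selects a free set $K_{c'}$ and acts as follows, walking at unit speed except in the dash.
\begin{itemize}
\item If $c'=c$, he waits.
\item If $c'<c$, he makes a fork in column $c$ and dashes to the height $H+(\ell_{c'}-1)$ or $H-(\ell_{c'}-1)$. Either way he lands on an arm of $K_{c'}$.
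\item If $c'>c$, he descends to the arm of $K_c$ at height $H-(\ell_c-1)$ and follows it to column $c'$. There he makes a fork and dashes to the height $H$ or $-H$. Either way he lands in $K_{c'}$.
\end{itemize}
He then walks inside $K_{c'}$ to one of the points $(2c',\pm H)$ and waits for the next stage. The motion takes at most $2H+2\le3H$.

Outside the dash he is in $K_c\cup K_{c'}$. Each of these sets was free at most $6H$ earlier, so by \eqref{speeds} it is at $d$-distance at least $1/4$ from all pursuers. Therefore he always keeps a distance at least $\delta/2$ from them. Finally, $|v_1|\le\dot\tau$, $|v_2|\le V\dot\tau$ and
$$\int_0^\infty\dot\tau^2\,dt\le\frac{R_1}{2-\eps}+(24H)^2\sum_i\rho_{i2}^2+\eps .$$
If $R_1<2\sigma_1^2$, the right side is less than $\sigma_1^2$ for small $\eps$ and small $\rho_{i2}$. With $\sigma_2=V\sigma_1$ the motion is admissible, and Lemma \ref{delay} applies.
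\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) If $h=0$, then $\kappa=1$. By \eqref{cost}, the motion \eqref{guard} is then a $(1,1)$-scheme, and Lemma \ref{pool} applies. If $h\ge1$, then $R_\kappa\le R_2<R_1$. Any $\sigma_1$ with $R_2<\sigma_1^2<R_1$ satisfies both \eqref{sum} and the hypothesis of Theorem \ref{number}(b).

(b) The upper bound is in Lemma \ref{width}. For the lower bound we may assume $h\ge1$. Put $q=\lfloor\sqrt h\rfloor+1$. Take a square formed by $q$ horizontal and $q$ vertical streets of width $1$, with $(q-1)^2$ square holes of side $3$ between them, and rotate it through $45^\circ$. Between any two neighbouring crossings, cut the street near its middle by a chord that is not at a level. These chords divide $N$ into $q^2$ parts, adjacent as in the $q\times q$ grid. Each part contains a corner of the boundary, and hence a vertex of $G$. So the grid is a minor of $G$, and $\kappa\ge q>\sqrt h$.

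(c) The first line follows from the region just constructed and Theorem \ref{number}(b). If $m\le h/2$, then $E(h,m)\ge2$ by Theorem \ref{energy}(c). Theorem \ref{energy}(b), applied to equal resources, gives
$$E(h,m)\le\frac{2p}{p-1}\cdot\frac{m}{m-48p(6\sqrt h+8)}$$
whenever the denominator is positive. Letting $m/\sqrt h\to\infty$ and then $p\to\infty$ proves the second line. A convex set with at most $h$ convex holes has $w\le h+1$. So the third line follows from Theorem \ref{number}(b) and from Theorem \ref{energy}(a) with equal resources.
\end{proof}

\section{Discussion and conclusion}

We have found the exact number of pursuers needed to win on a region by an advantage in one coordinate. We have also found the critical value of $\sigma_1^2$ in three cases. It is $R_1$ if there are no holes, $\rho_{\kappa1}^2$ if $m=\kappa$, and $R_\kappa$ if $w=\kappa$. For other regions and teams we have only the bounds of Theorems \ref{number} and \ref{energy}. We have not treated the cases of equality.

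The strategies use little information. In \eqref{guard} and \eqref{team} a pursuer needs the current position and first velocity component of the evader, and the current stage of the sweep. To change rounds, the pursuers also record the energy spent so far. They never use the value of $\sigma_2$. The evader needs only the past motion of the pursuers, observed with a small delay.

The direction of the axes matters when there are holes. For the network of streets in the proof of Corollary \ref{cor}, the graph $G$ before the rotation is a subdivided path with multiple edges. So three pursuers, each stronger than the evader in the first coordinate, suffice for every $q$. After the rotation at least $q$ are needed.

\begin{example}
Let $N$ be the ellipse $\xi^2/9+\eta^2/4\le1$, and let $m=2$, $\rho_{11}=1.1$, $\rho_{21}=1$, $\sigma_1=\sqrt2$. These are the data of the example in \cite{aifsm}, and they are decisive. Now remove from the interior of $N$ an open disc, however small. Then $w=\kappa=2$ and $R_2=1<\sigma_1^2$. So the first resources are no longer decisive, and no increase of $\rho_{11}$ changes this. If we add a third pursuer, whose first resource is $1.1^2$, then $R_2=2.21>\sigma_1^2$ and they are decisive again.
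\end{example}

\end{document}
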